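\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Est}{\textup{\textsf{Estimate}}}

\title{Tolerant quantum closeness testing with anticommuting signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Wang and Li (2024) proved that $O(1/(\nu\varepsilon))$ quantum queries
suffice to tell whether two distributions are $(1-\nu)\varepsilon$-close or
$\varepsilon$-far in $\ell^2$-distance. We give a simpler proof, valid for
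every $\nu\in(0,1]$, that invokes no earlier algorithm. It consists of two
calculations.
\begin{itemize}
\item \emph{Encoding.} Hash each sample to one of $n$ anticommuting matrices,
instead of to a random sign. The difference of the two mean hashes then has
eigenvalues exactly $\pm\|p-q\|_2$.
\item \emph{Estimation.} A quantum walk with a clock measures such an
eigenvalue. Shifting the clock by one step bounds the mean squared error.
\end{itemize}
The same calculations also give the query bounds of Luo, Wang and Li for
$\ell^1$-closeness and for $k$-wise uniformity.
\end{abstract}

\section{Introduction}

Deciding whether two unknown distributions are close is one of the basic tasks
of property testing. In $\ell^2$-distance it takes $\Theta(1/\varepsilon^2)$
classical samples~\cite{CDVV}. A quantum algorithm that can run the samplers
forwards and backwards does quadratically better. Gily\'en and Li~\cite{GL}
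showed this up to logarithmic factors, and the main theorem of Luo, Wang and
Li~\cite{LWL} removes those factors, even for tolerant testing.

The proof in~\cite{LWL} has four stages. It turns each probability vector into
a vector of amplitudes, subtracts the two by a linear combination of unitaries,
applies the amplitude estimation theorem~\cite{BHMT}, and examines the error in
three ranges of the distance. Canonne, Kothari and O'Donnell~\cite{CKO} later
proposed a more direct idea: hash the domain to $\{\pm1\}$ and estimate a mean.
Their tester, however, has only constant tolerance, and it calls quantum mean
estimation~\cite{KO}. In this article we show that hashing to anticommuting
matrices gives the full theorem, with a proof from first principles.

\subsection{Query-Access Model and Problem Formulations}

The model and the problems are those of~\cite{LWL}.

\begin{definition}[Purified Quantum Query-Access]
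An oracle for a distribution $p$ on a finite set $\Omega$ is a unitary $U_p$
with
\[
U_p\ket0_A\ket0_B=\sum_{i\in\Omega}\sqrt{p_i}\ket{\phi_i}_A\ket i_B
\]
for some unknown orthonormal states $\ket{\phi_i}$. A query is one use of $U_p$
or $U_p^\dagger$, possibly controlled.
\end{definition}

Our upper bounds need only that the $\ket{\phi_i}$ are unit vectors. Testers
must be correct with probability at least $2/3$. All the distances below are at
most $2$, so we take $\varepsilon\in(0,2]$.

\begin{problem}[$\ell^\alpha$-Closeness Testing]
From oracles for distributions $p,q$ on $[n]$, distinguish $p=q$ from
$\|p-q\|_\alpha\ge\varepsilon$. In the tolerant version with parameter
$\nu\in(0,1]$, the first case is widened to
$\|p-q\|_\alpha\le(1-\nu)\varepsilon$.
\end{problem}

\begin{problem}[$k$-Wise Uniformity Testing]
Call a distribution on $\{0,1\}^n$ $k$-wise uniform if all its $k$-coordinate
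marginals are uniform. From an oracle for $p$, decide whether $p$ is $k$-wise
uniform or has total variation distance at least $\varepsilon$ from every such
distribution.
\end{problem}

\subsection{Contributions}

Our contribution is a new proof of the following theorem.

\begin{theorem}[{Tolerant $\ell^2$-Closeness Tester, \cite[Theorem 1]{LWL}}]
\label{thm:main}
Tolerant $\ell^2$-closeness testing can be done with
$O(\frac1{\nu\varepsilon})$ quantum queries.
\end{theorem}

\begin{corollary}[$\ell^2$- and $\ell^1$-Closeness Testers]\label{cor:main}
Closeness can be tested with $O(1/\varepsilon)$ queries in $\ell^2$ and with
$O(\sqrt n/\varepsilon)$ queries in $\ell^1$.
\end{corollary}

\begin{proof}
Set $\nu=1$. For $\ell^1$, use $\|p-q\|_2\ge\|p-q\|_1/\sqrt n$.
\end{proof}

Table~\ref{tab} compares the proofs. The shortest earlier route that we know to
the full theorem is to combine the encoding of~\cite{LWL} with Wang's square
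root amplitude estimation~\cite{Wang}. This avoids the three ranges. It still
needs both encoding stages, and behind the cited theorem lie the
diagonalization of a Grover iterate and the error bound for phase estimation.
Here, equation~\eqref{eq:walk} does the work of the two encoding stages and the
diagonalization together, and equation~\eqref{eq:shift} gives the error bound.

\begin{table}[htbp]
\centering\small
\caption{Proofs of quantum upper bounds for tolerant $\ell^2$-closeness
testing.}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Tolerance & Queries & Main result invoked\\
\midrule
\cite{GL} & any $\nu$ & $\widetilde O(1/(\nu\varepsilon))$
 & singular value transformation\\
\cite{LWL} & any $\nu$ & $O(1/(\nu\varepsilon))$ & amplitude estimation\\
\cite{LWL} with \cite{Wang} & any $\nu$ & $O(1/(\nu\varepsilon))$
 & square root amplitude estimation\\
\cite[Section 5]{CKO} & constant $\nu$ & $O(1/\varepsilon)$
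 & quantum mean estimation\\
This work & any $\nu$ & $O(1/(\nu\varepsilon))$ & none\\
\bottomrule
\end{tabular}
\end{table}

Our two lemmas also yield the other upper bound of~\cite{LWL}. As in that
paper, this application needs a classical inequality of O'Donnell and
Zhao~\cite{OZ}.

\begin{theorem}[{$k$-Wise Uniformity Tester, \cite[Theorem 5]{LWL}}]
\label{thm:kwise}
For constant $k\ge1$, $k$-wise uniformity can be tested with
$O(\sqrt{n^k}/\varepsilon)$ quantum queries.
\end{theorem}

\subsection{Techniques}

We start from the hashing idea of~\cite{CKO}. For signs $s_i\in\{\pm1\}$, the
sum $\sum_i(p_i-q_i)s_i$ is a difference of two means, so it is easy to
estimate. For random signs, its square equals $\|p-q\|_2^2$ on average. But it
need not concentrate: if $p$ and $q$ differ at just two points, it vanishes
half of the time.

The fluctuation comes from the cross terms $s_is_j+s_js_i$. We remove them by
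choosing signs that anticommute. Then the square of the sum \emph{equals}
$\|p-q\|_2^2$ times the identity, and no randomness is left. The signs are now
matrices, which costs no queries, since a quantum computer can apply them to a
spare register. Alternating this step with the reflection about the sampler's
state gives a walk whose Hermitian part acts as the mean sign.

\subsection{Related Works}

\paragraph{Distribution property testing}
Classical closeness testing goes back to Batu \textit{et al.}~\cite{Batu}, and
optimal bounds are due to Chan \textit{et al.}~\cite{CDVV}. Its quantum study
began with Bravyi, Harrow and Hassidim~\cite{BHH}, who, like~\cite{GL} and the
present article, work with the equal mixture of $p$ and $q$. Recently, Liu and
Wang~\cite{LW} showed that $\ell^2$-closeness testing with failure probability
$\delta$ takes $\Theta(\log(1/\delta)/\varepsilon)$ queries, the upper bound
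coming from the tester of~\cite{LWL}.

\paragraph{Sources of the tools}
The anticommuting matrices are those of Jordan and Wigner~\cite{JW}, and their
use to turn unit vectors into $\pm1$-valued observables is familiar from
Tsirelson~\cite{Tsi}. Chien, Rasmussen and Sinclair~\cite{CRS} replaced random
signs by Clifford algebra elements to reduce the variance of an estimator of
the permanent. Our walk is an instance of the two-reflection walks of
Szegedy~\cite{Sze} and of Low and Chuang~\cite{LC}; eigenvalues are measured
with such walks in, for example,~\cite{Pou}. Our subroutine is phase estimation
with a tapered clock, whose inverse-quadratic mean squared error is well
known~\cite{BDM,vD}. As in~\cite{Wang}, it outputs a Lipschitz function of the
measured phase. What is new, to our knowledge, is the use of anticommuting
signs for closeness testing and the short proof that results.

\section{Preliminaries}

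Write $[n]=\{1,\dots,n\}$, let $e_1,e_2,\dots$ be the standard basis vectors,
and put $\re G=(G+G^\dagger)/2$ for an operator $G$. With $X$ and $Z$ the Pauli
matrices, define on $m$ qubits
\[
\gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I^{\otimes(m-j)}\quad(j\in[m]),
\qquad
\gamma(v)=\sum_jv_j\gamma_j\quad(v\in\mathbb R^m).
\]
The $\gamma_j$ are Hermitian and square to $I$. Distinct ones anticommute,
because $XZ=-ZX$. Hence
\begin{equation}\label{eq:square}
\gamma(v)^2=\|v\|_2^2\,I.
\end{equation}

\subsection{Quantum Subroutine}

\begin{lemma}\label{lem:clock}
Let a unitary $G$, a unit vector $\ket u$ and a number $a\ge0$ satisfy
$(\re G)^2\ket u=a^2\ket u$. For each integer $T\ge1$ there is an algorithm
$\Est(G,u,T)$ that uses one copy of $\ket u$ and $2T-1$ controlled applications
of $G$, and whose output $\widetilde a$ satisfies
$\E(\widetilde a-a)^2\le3/T^2$.
\end{lemma}

\begin{proof}
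For $0\le t\le2T$ let $c_t=\kappa\min\{t,2T-t\}$, where
$\kappa^2=3/(2T^3+T)$, so that $\sum_tc_t^2=1$. The algorithm prepares a
$2T$-dimensional clock with amplitudes $c_t$. For $s=1,\dots,2T-1$ it applies
$G$ controlled on $t\ge s$, obtaining
\[
\ket\Phi=\sum_{t=0}^{2T-1}c_t\ket t\otimes G^t\ket u.
\]
It then measures the clock in the eigenbasis of the shift
$L\colon\ket t\mapsto\ket{t-1\bmod 2T}$, which is the Fourier basis. On finding
the eigenvalue $\omega$, it outputs $\widetilde a=|\re\omega|$.

For the analysis, imagine that the second register is also measured, in an
eigenbasis of $G$, giving an eigenvalue $\lambda$. This does not affect the
distribution of $\omega$. By hypothesis $\ket u$, and hence every $G^t\ket u$,
is a combination of eigenvectors with $|\re\lambda|=a$. Therefore
$|\widetilde a-a|\le|\omega-\lambda|$ with certainty. Since $c_0=c_{2T}=0$,
\begin{equation}\label{eq:shift}
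(L\otimes I-I\otimes G)\ket\Phi
=\sum_{t=0}^{2T-1}(c_{t+1}-c_t)\ket t\otimes G^{t+1}\ket u.
\end{equation}
The squared norm of the left side, computed in the product eigenbasis, is
$\E|\omega-\lambda|^2$. That of the right side is $2T\kappa^2\le3/T^2$.
\end{proof}

\section{Quantum Complexity of \texorpdfstring{$\ell^\alpha$}{l-alpha}-Closeness
Testing}

\subsection{Quantum Upper Bounds}

The next lemma puts the length of a mean vector into the form that
Lemma~\ref{lem:clock} requires.

\begin{lemma}\label{lem:walk}
Let $\ket\psi=\sum_x\sqrt{r_x}\ket{\phi_x}\ket x$, where $r$ is a distribution
and the $\ket{\phi_x}$ are unit vectors. Attach to each outcome $x$ a unit
vector $v_x\in\mathbb R^m$, and let $\mu=\sum_xr_xv_x$. With an extra $m$-qubit
register $C$, define
\[
R=\bigl(2\ket\psi\!\bra\psi-I\bigr)\otimes I_C,\qquad
S=\sum_xI\otimes\ket x\!\bra x\otimes\gamma(v_x),\qquad G=RS.
\]
Then $G$ is unitary, and $\ket u=\ket\psi\ket0_C$ satisfies
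$(\re G)^2\ket u=\|\mu\|_2^2\ket u$.
\end{lemma}

\begin{proof}
Both $R$ and, by~\eqref{eq:square}, $S$ are Hermitian unitaries. So $G$ is
unitary and $G^\dagger=SR$. For every vector $\ket\xi$ of $C$, the reflection
$R$ fixes $\ket\psi\ket\xi$, and thus
\begin{equation}\label{eq:walk}
(\re G)\ket\psi\ket\xi
=\frac{R+I}2\,S\ket\psi\ket\xi
=\ket\psi\otimes\sum_xr_x\gamma(v_x)\ket\xi
=\ket\psi\otimes\gamma(\mu)\ket\xi.
\end{equation}
Apply this twice and use~\eqref{eq:square}.
\end{proof}

To test closeness, toss a fair coin $b$, draw $i$ from $p$ if $b=0$ and from
$q$ if $b=1$, and attach the vector $(-1)^be_i$. This is
Algorithm~\ref{alg:main}. Padding with idle qubits lets us assume that $U_p$
and $U_q$ act on the same registers.

\begin{algorithm}[htbp]
\caption{Tolerant $\ell^2$-closeness tester with anticommuting signs.}
\label{alg:main}
\begin{algorithmic}[1]
\Require Oracles $U_p,U_q$; parameters $\nu\in(0,1]$ and $\varepsilon\in(0,2]$.
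\State Let $\ket\psi=\frac1{\sqrt2}\bigl(U_p\ket0\ket0\otimes\ket0
 +U_q\ket0\ket0\otimes\ket1\bigr)$, with outcomes $(i,b)\in[n]\times\{0,1\}$.
\State Take $G$ and $\ket u$ from Lemma~\ref{lem:walk}, with
 $v_{(i,b)}=(-1)^be_i\in\mathbb R^n$.
\State Let $\widetilde d=2\cdot\Est(G,u,T)$, where
 $T=\lceil12/(\nu\varepsilon)\rceil$.
\State Output \textbf{CLOSE} if $\widetilde d<(1-\nu/2)\varepsilon$, and
 \textbf{FAR} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Theorem~\ref{thm:main}, with explicit constants]
Algorithm~\ref{alg:main} distinguishes $\|p-q\|_2\le(1-\nu)\varepsilon$ from
$\|p-q\|_2\ge\varepsilon$ with probability at least $2/3$. It queries each
oracle at most $48/(\nu\varepsilon)+3$ times.
\end{theorem}

\begin{proof}
Let $d=\|p-q\|_2$. The outcomes $(i,0)$ and $(i,1)$ have probabilities $p_i/2$
and $q_i/2$, so $\mu=(p-q)/2$. Lemmas~\ref{lem:clock} and~\ref{lem:walk} give
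$\E(\widetilde d-d)^2\le12/T^2$. A wrong answer requires
$|\widetilde d-d|\ge\nu\varepsilon/2$. By Markov's inequality, this has
probability at most $48/(T\nu\varepsilon)^2\le1/3$.

\textbf{Complexity.} The circuit $W$ that prepares $\ket\psi$ makes one
controlled query to each oracle. The operator $S$ makes none, and
$2\ket\psi\!\bra\psi-I=W(2\ket0\!\bra0-I)W^\dagger$. Each oracle is therefore
queried $1+2(2T-1)=4T-1$ times.
\end{proof}

\paragraph{Discussion}
This completes the proof of Theorem~\ref{thm:main}. The register $C$ has $n$
qubits, which does not matter for query complexity. Appendix~\ref{app} reduces
it to $\lceil\log_2n\rceil+1$ qubits, so that the tester is also
time-efficient, as the one in~\cite{LWL} is.

\subsection{Quantum Lower Bounds}

The dependence on $\varepsilon$ in Corollary~\ref{cor:main} is
optimal~\cite[Theorem 4]{LWL}. For completeness, we derive this from the
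standard hybrid argument~\cite{BBBV}.

\begin{theorem}
For $\alpha\in\{1,2\}$, $n\ge2$ and $\varepsilon\le1/2$, every
$\ell^\alpha$-closeness tester makes $\Omega(1/\varepsilon)$ queries.
\end{theorem}

\begin{proof}
Let $U_\theta$ prepare $\cos\theta\ket1\ket1+\sin\theta\ket2\ket2$ by a fixed
unitary followed by a rotation through $\theta$ in the plane of these two basis
states. Take $U_p=U_{\pi/4}$, and let $U_q$ be $U_{\pi/4}$ or
$U_{\pi/4+\varepsilon}$. In the first case $p=q$. In the second,
$\|p-q\|_1\ge\|p-q\|_2=\sin(2\varepsilon)/\sqrt2\ge\varepsilon$. The two
choices of $U_q$ differ by at most $\varepsilon$ in operator norm. After $Q$
queries, the final states thus differ by at most $Q\varepsilon$, and the
acceptance probabilities by at most $2Q\varepsilon$. Hence
$2Q\varepsilon\ge1/3$.
\end{proof}

\section{Quantum Complexity of \texorpdfstring{$k$}{k}-Wise Uniformity Testing}

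Let $J$ range over the subsets of $[n]$ with $1\le|J|\le k$, and let $M\le n^k$
be their number. Put $\chi_J(x)=(-1)^{\sum_{j\in J}x_j}$.

\begin{lemma}[{\cite[Theorem 1.1]{OZ}}]\label{lem:oz}
Every distribution $p$ on $\{0,1\}^n$ is within total variation distance
$e^k\bigl(\sum_J(\E_{x\sim p}\chi_J(x))^2\bigr)^{1/2}$ of some $k$-wise uniform
distribution.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kwise}]
Apply Lemma~\ref{lem:walk} with $\ket\psi=U_p\ket0\ket0$ and the unit vectors
$v_x=(\chi_J(x)/\sqrt M)_J$. If $p$ is $k$-wise uniform, every $\chi_J$ has
mean zero, so $\mu=0$. If $p$ is $\varepsilon$-far, Lemma~\ref{lem:oz} gives
$\|\mu\|_2\ge\eta:=\varepsilon/(e^k\sqrt M)$. Run $\Est(G,u,T)$ with
$T=\lceil6/\eta\rceil$, and accept if the output is below $\eta/2$. By Markov's
inequality the error probability is at most $12/(T\eta)^2\le1/3$. The number of
queries is $4T-1=O(\sqrt{n^k}/\varepsilon)$.
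\end{proof}

\section{Conclusion and Open Problems}

Anticommuting signs turn the length of a mean vector into an eigenvalue of a
mean observable. Both testers of Luo, Wang and Li follow from this observation
and one estimate for a clock. The argument leaves two questions unanswered.
\begin{itemize}
\item Can the query bound be made to decrease with $\|p\|_2$ and $\|q\|_2$, as
asked in~\cite{LWL}?
\item Is there an equally short argument for vectors $v_x$ of arbitrary length,
with error governed by their variance, as in the scalar result of~\cite{KO}?
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal
algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
\bibitem{GL} A. Gily\'en and T. Li. Distributional property testing in a
quantum world. \emph{ITCS}, 2020. arXiv:1902.00814.
\bibitem{LWL} J. Luo, Q. Wang and L. Li. Succinct quantum testers for closeness
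and $k$-wise uniformity of probability distributions. \emph{IEEE Trans. Inf.
Theory}, 2024. arXiv:2304.12916.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum
amplitude amplification and estimation. \emph{Contemp. Math.} 305, 2002.
\bibitem{CKO} C. L. Canonne, R. Kothari and R. O'Donnell. Uniformity testing
when you have the source code. arXiv:2411.04972, 2024.
\bibitem{KO} R. Kothari and R. O'Donnell. Mean estimation when you have the
source code; or, quantum Monte Carlo methods. \emph{SODA}, 2023.
\bibitem{Wang} Q. Wang. Optimal trace distance and fidelity estimations for
pure quantum states. \emph{IEEE Trans. Inf. Theory}, 2024. arXiv:2408.16655.
\bibitem{OZ} R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity.
\emph{RANDOM}, 2018. arXiv:1806.03569.
\bibitem{Batu} T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White.
Testing that distributions are close. \emph{FOCS}, 2000.
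\bibitem{BHH} S. Bravyi, A. W. Harrow and A. Hassidim. Quantum algorithms for
testing properties of distributions. \emph{IEEE Trans. Inf. Theory}, 2011.
arXiv:0907.3920.
\bibitem{LW} C. Liu and Q. Wang. Quantum composite hypothesis testing with
small error. arXiv:2611.39646, 2026.
\bibitem{JW} P. Jordan and E. Wigner. \"Uber das Paulische \"Aquivalenzverbot.
\emph{Z. Phys.} 47, 1928.
\bibitem{Tsi} B. S. Tsirelson. Quantum analogues of the Bell inequalities. The
case of two spatially separated domains. \emph{J. Soviet Math.} 36, 1987.
\bibitem{CRS} S. Chien, L. Rasmussen and A. Sinclair. Clifford algebras and
approximating the permanent. \emph{STOC}, 2002.
\bibitem{Sze} M. Szegedy. Quantum speed-up of Markov chain based algorithms.
\emph{FOCS}, 2004.
\bibitem{LC} G. H. Low and I. L. Chuang. Hamiltonian simulation by
qubitization. \emph{Quantum} 3, 163, 2019.
\bibitem{Pou} D. Poulin, A. Kitaev, D. S. Steiger, M. B. Hastings and
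M. Troyer. Quantum algorithm for spectral measurement with a lower gate count.
\emph{Phys. Rev. Lett.} 121, 010501, 2018.
\bibitem{BDM} V. Bu\v{z}ek, R. Derka and S. Massar. Optimal quantum clocks.
\emph{Phys. Rev. Lett.} 82, 2207, 1999.
\bibitem{vD} W. van Dam, G. M. D'Ariano, A. Ekert, C. Macchiavello and
M. Mosca. Optimal quantum circuits for general phase estimation. \emph{Phys.
Rev. Lett.} 98, 090501, 2007. arXiv:quant-ph/0609160.
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani.
Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\end{thebibliography}

\appendix
\section{A Time-Efficient Version of Algorithm~\ref{alg:main}}\label{app}

This appendix is not needed for Theorem~\ref{thm:main}. When every $v_x$ is of
the form $\pm e_i$, the proof of Lemma~\ref{lem:walk} uses only two facts: each
$\gamma_i$ is a Hermitian unitary, and
$(\gamma_i\gamma_j+\gamma_j\gamma_i)\ket0=0$ for $i\ne j$. Both can be arranged
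on $h+1$ qubits, where $h=\lceil\log_2n\rceil$.

Relabel the domain by integers in $[2^h,2^{h+1})$. Writing $\oplus$ for bitwise
XOR, redefine
\[
\gamma_i\ket z=
\begin{cases}
-\ket{z\oplus i}&\text{if }i>\max\{z,\,z\oplus i\},\\
\phantom{-}\ket{z\oplus i}&\text{otherwise,}
\end{cases}
\qquad 0\le z<2^{h+1}.
\]
The sign is the same for $z$ and $z\oplus i$, so $\gamma_i$ is a Hermitian
unitary. For distinct labels $i,j$ we have $\gamma_j\ket0=\ket j$ and
$i\oplus j<2^h$. Hence $\gamma_i\gamma_j\ket0$ equals $-\ket{i\oplus j}$ if
$i>j$ and $\ket{i\oplus j}$ if $i<j$, which gives the second fact.

The operator $S$ now consists of a $Z$ gate on the coin, two comparisons and an
XOR, and takes $O(\log n)$ gates. If the oracles act on $w\ge\log_2n$ qubits,
then $R$ takes $O(w)$ gates besides its queries. Round $T$ up to a power of
two, and apply $G^t$ by controlling $G^{2^j}$ on the $j$th bit of the clock.
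Preparing and Fourier-transforming the clock takes $O(T)$ gates. Altogether the
tester uses $O(1/(\nu\varepsilon))$ queries and $O(w/(\nu\varepsilon))$ other
one- and two-qubit gates.

\end{document}
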